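# Sharp Variance Lower Bounds for No-Shorting Mean-Variance Control with Finitely Many Trading Dates

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how small the solution of the two coupled Riccati equations of no-shorting mean-variance control can be made with $N$ trading dates. The market is a nondegenerate Black–Scholes market, the dates are deterministic and chosen optimally, and portfolios are self-financing. Let $\bar\theta$ and $\hat\theta$ be the largest instantaneous Sharpe ratios at which a long portfolio can gain and lose money, respectively. In continuous time, the optimal Sharpe ratio over a horizon $T$ satisfies $\log(1+\mathrm{SR}^2)=\bar\theta^2T$. We show that for $T\ll N\ll T^2$ the growth rate is $\min\{\bar\theta^2,\hat\theta^2\}$ instead. When $\bar\theta>\hat\theta$, we compute the rate for $N\sim\nu T^2$ and find the exact value of $\nu$ at which the continuous-time rate is recovered. When the risk premia are nonnegative and not all zero, the least variance over all horizons is $\exp(-(\kappa+o(1))\sqrt N)$. For one stock we sharpen this to $1+\mathrm{SR}^2\sim CN^{1/4}e^{\kappa\sqrt N}$, with explicit constants. A root-exponential lower bound on the variance persists for serially dependent Itô returns with bounded nonnegative premia and bounded, uniformly nondegenerate volatility.

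## I. Introduction

This paper concerns the performance limits of constrained scalar-state linear-quadratic (LQ) control in its main application, dynamic mean-variance (MV) portfolio selection without short sales. Wu, Gao, Li and Shi [1] solve this problem by two coupled *extended Riccati equations*, with no sign restriction on the expected excess returns and no independence assumption. One unknown, $\bar G$, prices a shortfall from the target, and the other, $\hat G$, prices a surplus. The efficient frontier is determined by $\bar G$, and Lemma 3 of [1] bounds $\bar G$ from above by the cost of not investing. We ask how far below that bound $\bar G$ can go.

Without constraints, the answer is classical. Li and Ng [2] and Zhou and Li [3] give the frontier in discrete and in continuous time. In a Black–Scholes market, their formulas show that the least variance decays exponentially in the number of periods of a fixed length. They also show that the continuous-time decay rate is approached as soon as the periods are short. Li et al. [4] and Hu and Zhou [5] solve the continuous-time problem without short sales, and the decay is again exponential if some stock has a positive premium. For a single stock with a positive premium, the constraint is inactive both in continuous time and in the one-period problem. One might therefore expect it to be harmless in between.

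The discrete-time recursion was obtained for independent returns by Cui et al. [6], [7], and in general in [1]. Its two equations are coupled because wealth can cross the target between two dates. Czichowsky and Schweizer [8] find the same coupling for price processes with jumps. Cui et al. [7] relate the crossing to time inconsistency in efficiency, and identify when the investor stops trading after it. The free cash flow and monotone MV formulations [9], [10] remove the cost of a crossing by allowing withdrawals. Such a crossing is the mirror image of the gap risk of discretely traded portfolio insurance [11]. Rebalancing errors have also been studied in the high-frequency limit on a fixed horizon [12], [13]. To our knowledge, the size of the constrained optimum as a function of the number of dates has not been determined.

Our contributions are as follows. The dates are deterministic throughout, and the first two results concern Black–Scholes markets.

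1. We find the long-run growth rate of the optimal Sharpe ratio whenever $N/T\to\infty$ and $N/T^2$ has a limit (Theorem 1). If gaining money is easier than losing it, the continuous-time rate requires a number of dates that is *quadratic* in the horizon, and we identify the exact constant.
2. For nonnegative premia, not all zero, we prove that the least variance over all horizons is root-exponential in $N$, with the exact exponent (Theorem 2). For one stock we obtain an asymptotic equivalent (Theorem 3).
3. We show that serial dependence cannot remove the root-exponential barrier in Itô markets with bounded nonnegative premia and bounded, uniformly nondegenerate volatility (Theorem 4).

Section II formulates the problem. Section III estimates one step of the Riccati equations, uniformly in the step length. Sections IV and V treat a prescribed horizon and a free horizon, respectively. Section VI gives examples, and Section VII concludes.

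*Notations.* We write $y_+=\max\{y,0\}$ and $y_-=\max\{-y,0\}$. A prime denotes transposition, and vector inequalities are componentwise. The relation $\sim$ means that the ratio tends to one. A step function has finitely many pieces.

## II. Problem Formulations

### A. Problem with $N$ Trading Dates

All prices and wealth levels are discounted by the riskless asset. The $n$ stocks follow
$$dS^i_t=S^i_t(\mu_i\,dt+dW^i_t),$$
where $W$ is a Brownian motion with covariance matrix $\Sigma$. Put $\sigma_i^2=\Sigma_{ii}$. The following assumption is in force except in Section V-C.

**Assumption 1.** The vector $\mu\in\mathbb R^n$ and the matrix $\Sigma\succ0$ are constant.

The investor chooses deterministic dates $0=t_0\le t_1\le\dots\le t_N\le T$, and holds only the riskless asset after $t_N$. Wealth evolves as
$$x_{k+1}=x_k+P_ku_k,\qquad u_k\ge0,\qquad k=0,\dots,N-1.$$
Here $P_k$ is the row vector with entries $S^i_{t_{k+1}}/S^i_{t_k}-1$, and $u_k$ is square integrable and known at time $t_k$. Borrowing is allowed, but withdrawals are not. The investor minimizes $\mathrm{Var}[x_N]$ subject to $\mathrm E[x_N]=x_d>x_0$. For given dates this is problem (MV) of [1] with zero control penalty. A nonnegative penalty only increases the objective, so our lower bounds remain valid in its presence.

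Let $\mathrm{SR}(N,T)$ be the supremum of $\mathrm E[x_N-x_0]/\sqrt{\mathrm{Var}[x_N]}$ over all dates and policies, with $0/0=0$. Define
$$\mathcal L(N,T)=\log\big(1+\mathrm{SR}(N,T)^2\big),\qquad \mathcal L(N)=\sup_{T>0}\mathcal L(N,T).$$
The attainable gains $x_N-x_0$ form a cone. Hence the infimum of the variance is $(x_d-x_0)^2/(e^{\mathcal L(N,T)}-1)$, and optimizing over the scale of a gain gives
$$e^{-\mathcal L(N,T)}=\inf \mathrm E\big[(x_N-x_0-1)^2\big].\tag{1}$$

### B. The Extended Riccati Equations

We number the periods backward from the last one, and call their lengths $h_j=t_{N-j+1}-t_{N-j}$ a *schedule*. Let $P(h)$ be the return vector over a period of length $h$. We use the following known result ([1, Theorems 2 and 5]; see also [7, Theorem 2.1]).

If $j$ periods remain and $y=x-x_0-1$, the least conditional expectation of $(x_N-x_0-1)^2$ is $\hat G_jy_+^2+\bar G_jy_-^2$. Here $\hat G_0=\bar G_0=1$ and, with $P=P(h_j)$,
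$$\begin{aligned}
\hat G_j&=\min_{K\ge0}\mathrm E\big[\hat G_{j-1}(1+PK)_+^2+\bar G_{j-1}(1+PK)_-^2\big],\\
\bar G_j&=\min_{K\ge0}\mathrm E\big[\bar G_{j-1}(1-PK)_+^2+\hat G_{j-1}(1-PK)_-^2\big].
\end{aligned}\tag{2}$$

The map $(\hat G_{j-1},\bar G_{j-1})\mapsto(\hat G_j,\bar G_j)$ is monotone and positively homogeneous. Periods of length zero have no effect and will be ignored.

Put $\hat L_j=-\log\hat G_j$ and $\bar L_j=-\log\bar G_j$, and call $d_j=\bar L_j-\hat L_j$ the *gap*. By (1), $\mathcal L(N,T)$ is the supremum of $\bar L_N$ over schedules of total length at most $T$. A period of length $h$, applied at gap $d$, increases $\hat L$ and $\bar L$ by
$$\begin{aligned}
\hat\Delta(d,h)&=-\log\min_{K\ge0}\mathrm E\big[(1+P(h)K)_+^2+e^{-d}(1+P(h)K)_-^2\big],\\
\bar\Delta(d,h)&=-\log\min_{K\ge0}\mathrm E\big[(1-P(h)K)_+^2+e^{d}(1-P(h)K)_-^2\big].
\end{aligned}$$
As functions of $d$, both $\hat\Delta$ and $d+\bar\Delta$ are nondecreasing, while $\bar\Delta$ is nonincreasing. In particular, $\bar\Delta$ is continuous in $d$.

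## III. One-Period Estimates

### A. Bounds Valid for Every Gap

Define
$$f(K)=2\mu'K-K'\Sigma K,\qquad \bar\theta^2=\max_{K\ge0}f(K),\qquad \hat\theta^2=\max_{K\ge0}f(-K).$$
Thus $\bar\theta$ and $\hat\theta$ are the largest values of $(\mu'K)_+/\sqrt{K'\Sigma K}$ and $(\mu'K)_-/\sqrt{K'\Sigma K}$ over nonzero $K\ge0$. We have $\hat\theta=0$ exactly when $\mu\ge0$. Let $K^*$ be the unique maximizer of $f$ over $K\ge0$.

**Lemma 1.** *For all $d$ and $h$,*
$$0\le\bar\Delta(d,h)\le\bar\theta^2h,\qquad 0\le\hat\Delta(d,h)\le\hat\theta^2h.$$
*For fixed $d$, we have $\bar\Delta(d,h)/h\to\bar\theta^2$ and $\hat\Delta(d,h)/h\to\hat\theta^2$ as $h\downarrow0$.*

*Proof.* Taking $K=0$ gives nonnegativity. For the upper bounds we use the Hansen–Jagannathan argument [14]. The optimality conditions for $K^*$ give $\Sigma K^*\ge\mu$ and $K^{*\prime}\Sigma K^*=\bar\theta^2$. The variable $Z=\exp(-K^{*\prime}W_h-\bar\theta^2h/2)$ satisfies
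$$\mathrm E[Z]=1,\qquad \mathrm E[Z^2]=e^{\bar\theta^2h},\qquad \mathrm E[ZP^i]=e^{(\mu-\Sigma K^*)_ih}-1\le0.$$
For $K\ge0$ it follows that $1\le \mathrm E[Z(1-PK)_+]$. The Cauchy–Schwarz inequality gives $\mathrm E[(1-PK)_+^2]\ge e^{-\bar\theta^2h}$.

For $\hat\Delta$, let $\hat K\ge0$ maximize $f(-K)$, so that $\Sigma\hat K\ge-\mu$. The same argument applies with $Z=\exp(\hat K'W_h-\hat\theta^2h/2)$, for which $\mathrm E[ZP^i]\ge0$.

Finally, locally uniformly in $K$,
$$\mathrm E[(1\mp PK)^2]=1-hf(\pm K)+O(h^2),\tag{3}$$
and $\mathrm E[(1\mp PK)_-^2]\le\mathrm E[(PK)^4]=O(h^2)$. Substituting $K^*$ and $\hat K$ proves the limits. ∎

In particular, $\mathcal L(N,T)\le\bar\theta^2T$, which is the continuous-time value [4], [5]. Also, $\hat G_j\equiv1$ when $\mu\ge0$, so the strict inequality for $\hat G$ in [1, Lemma 3] is an equality in that case.

### B. The Large-Gap Estimate

At gap $d$, overshooting the target costs $e^d$ times as much as an equal shortfall. The investor must therefore avoid an overshoot under every price move whose probability is much larger than $e^{-d}$. To describe these moves, define for $a\ge0$
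$$\mathcal E_a=\{z\in\mathbb R^n: z'\Sigma^{-1}z\le2a\},\qquad \psi_K(z)=\sum_{i=1}^nK_i(e^{z_i}-1),$$
$$\mathcal K_a=\{K\ge0:\psi_K\le1\text{ on }\mathcal E_a\},\qquad w(a)=\max_{K\in\mathcal K_a}f(K).$$

The function $w$ is nonnegative and nonincreasing, with $w(0)=\bar\theta^2$. It is left continuous because $\{f\ge0\}$ is compact and $\mathcal K_a=\bigcap_{\alpha<a}\mathcal K_\alpha$ for $a>0$. It is right continuous because
$$K\in\mathcal K_a,\ 0<\lambda<1\quad\Longrightarrow\quad \lambda K\in\mathcal K_\alpha\text{ for some }\alpha>a.\tag{4}$$

The next lemma is the main estimate. It is uniform over all $h>0$, which is what allows us to bound every schedule.

**Lemma 2.** *There are $C_1,c_1>0$ such that $w(a)\le C_1e^{-c_1\sqrt a}$ for all $a\ge0$. Moreover, there is a function $\omega(d)\to0$ such that, for all large $d$ and all $h>0$,*
$$\big|\bar\Delta(d,h)-h\,w(hd)\big|\le\omega(d)\min\{h,1/d\}.\tag{5}$$

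*Proof.* Write $P=P(h)$ and
$$q_h(K)=2\mathrm E[PK]-\mathrm E[(PK)^2],\qquad \varphi_h(K)=\mathrm E[(PK-1)_+^2].$$
Then
$$\delta(d,h):=1-e^{-\bar\Delta(d,h)}=\max_{K\ge0}\big\{q_h(K)-(e^d-1)\varphi_h(K)\big\}.\tag{6}$$
Since $\delta\ge0$ and $q_h\le1$, every maximizer satisfies, for $d\ge1$,
$$q_h(K)\ge0,\qquad \varphi_h(K)\le2e^{-d}.\tag{7}$$

(i) *A bound for all $h$.* Let $K$ be a maximizer and put $\tilde K_i=K_ie^{\mu_ih}$. The inequality $e^x\ge1+x$ gives
$$\mathrm E[PK]=\sum_i\tilde K_i(1-e^{-\mu_ih})\le h\mu'\tilde K,$$
$$\mathrm{Var}[PK]=\sum_{i,l}\tilde K_i\tilde K_l(e^{\Sigma_{il}h}-1)\ge h\tilde K'\Sigma\tilde K.$$
Hence $0\le q_h(K)\le hf(\tilde K)$, so $\tilde K$ lies in the compact set $\{f\ge0\}$. Also, $q_h(K)\ge0$ forces $\mathrm E[PK]\ge0$. Therefore
$$\sum_iK_i\le\sum_i\tilde K_i\le C_0$$
with $C_0$ independent of $d$ and $h$.

Fix $i$, and put $s=\sigma_i\sqrt h$ and $M=\exp(W^i_h-s^2/2)$. Then $PK\ge\tilde K_iM-C_0$, and (7) yields
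$$\mathrm E\big[(\tilde K_iM-C_0-1)_+^2\big]\le2e^{-d}.\tag{8}$$
We claim that $\tilde K_ie^{s\sqrt d/2}\le C_0+2$ for large $d$.

- If $s^2\le d$, then $M\ge e^{s\sqrt d/2}$ on the event $\{W^i_h\ge s\sqrt d\}$. The probability of this event does not depend on $h$ and exceeds $2e^{-d}$ for large $d$. The claim follows from (8).
- If $s^2>d$, then (8) and the triangle inequality in $L^2$ give $\tilde K_ie^{s^2/2}=\|\tilde K_iM\|_2\le C_0+2$. The claim follows because $s^2\ge s\sqrt d$.

Since $\delta\le q_h(K)\le2h\mu'\tilde K$, we obtain
$$\delta(d,h)\le C_1h\,e^{-c_1\sqrt{hd}}\qquad\text{for all large }d\text{ and all }h>0.\tag{9}$$
In particular, $\delta=O(\min\{h,1/d\})$. As $\bar\Delta=\delta+O(\delta^2)$, it suffices to prove (5) with $\delta$ in place of $\bar\Delta$.

(ii) *If $d\to\infty$ and $hd\to a\in[0,\infty)$, then $\delta/h\to w(a)$.* Here $h\to0$. Let $X$ be the vector of log-returns. It is Gaussian with mean $O(h)$ and covariance $h\Sigma$, and $PK=\psi_K(X)$.

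For the lower bound, let $K$ attain $w(a)$, and take $\lambda$ and $\alpha$ as in (4). The event $\{\lambda PK>1\}$ is contained in $\{X\notin\mathcal E_\alpha\}$, which has probability $e^{-(\alpha+o(1))/h}$. Every moment of $P$ stays bounded as $h\to0$. Hölder's inequality therefore gives $\varphi_h(\lambda K)\le e^{-\alpha_1/h}$ for some $\alpha_1\in(a,\alpha)$ and all small $h$. Thus $e^d\varphi_h(\lambda K)=o(h)$, and (3) gives $\liminf\delta/h\ge f(\lambda K)$. Now let $\lambda\uparrow1$.

For the upper bound, the maximizers in (6) are bounded by (i). Let $K$ be their limit along a subsequence, and suppose that $K\notin\mathcal K_a$. Then $a>0$, and for some $\eta>0$ we have $\psi_K>1+2\eta$ on a closed ball in the interior of $\mathcal E_a$. The probability that $X$ lies in this ball is at least $e^{-\alpha_2/h}$ for some $\alpha_2<a$ and all small $h$. Along the subsequence, the maximizers then have $\varphi_h\ge\eta^2e^{-\alpha_2/h}$, which contradicts (7). Hence $K\in\mathcal K_a$. Since $\delta\le q_h$, (3) gives $\limsup\delta/h\le f(K)\le w(a)$ along the subsequence.

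(iii) The bound on $w$ follows from (9) and (ii). To prove (5), it suffices to consider sequences with $d\to\infty$ and $hd\to a\in[0,\infty]$. If $a<\infty$, then $h=O(\min\{h,1/d\})$, and we use (ii) and the continuity of $w$. If $a=\infty$, then $d\delta$ and $hd\,w(hd)$ are both at most $C_1hd\,e^{-c_1\sqrt{hd}}$, which tends to zero. ∎

## IV. Optimal Growth Rate for a Prescribed Horizon

### A. The Limiting Problem

Suppose that $\bar\theta>\hat\theta$, and define
$$\gamma=\bar\theta^2-\hat\theta^2,\qquad v(a)=(w(a)-\hat\theta^2)_+,\qquad \kappa=\Big(2\max_{a\ge0}a\,v(a)\Big)^{1/2},$$
$$a_*=\min\big\{\tfrac12z'\Sigma^{-1}z:\ \psi_{K^*}(z)\ge1\big\}\in(0,\infty).$$
Since $K^*\neq0$, the function $\psi_{K^*}$ has no local maximum. Thus $K^*\in\mathcal K_a$ exactly when $a\le a_*$. By uniqueness of $K^*$, we have $v(a)=\gamma$ exactly when $a\le a_*$.

By Lemma 2, $av(a)$ attains a finite positive maximum. Let $a^\circ$ be its smallest maximizer. Then $a^\circ\ge a_*$, and $v\ge v(a^\circ)>0$ on $[0,a^\circ]$.

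At a large gap $d$, a period of length $a/d$ raises the gap by about $av(a)/d$. For a step function $a:[0,\rho]\to(0,a^\circ]$, we therefore set
$$J_1=\int_0^\rho\frac{ds}{v(a(s))},\qquad J_2=\int_0^\rho\frac{s\,ds}{a(s)\,v(a(s))}.$$
These measure the time, in units of $T$, and the number of dates, in units of $T^2$, used to raise the gap to $\rho T$. For $\nu\in[0,\infty]$ define
$$\Lambda(\nu)=\sup\{\rho\ge0:\ J_1\le1\text{ and }J_2\le\nu\text{ for some such step function}\}.$$

The next two lemmas assume $\bar\theta>\hat\theta$. The first applies to every schedule, and the second constructs matching schedules.

**Lemma 3.** *Let $\varepsilon\in(0,1)$, and let $D_0$ be sufficiently large, depending only on $\varepsilon,\mu,\Sigma$. For every schedule there are numbers $D_0\le D_1\le\dots\le D_N$ and $a_1,\dots,a_N\in(0,a^\circ]$ such that*
$$\bar L_N\le\hat\theta^2\sum_jh_j+D_N,\tag{10}$$
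$$D_j-D_{j-1}\le(1+\varepsilon)h_jv(a_j),\qquad D_j^2-D_{j-1}^2\le2(1+\varepsilon)a_jv(a_j).\tag{11}$$
*Consequently, for all $N$ and $T$,*
$$\mathcal L(N,T)\le\hat\theta^2T+\sqrt{D_0^2+(1+\varepsilon)\kappa^2N}.\tag{12}$$

*Proof.* Set
$$D_j=D_{j-1}+\big(\bar\Delta(D_{j-1},h_j)-\hat\theta^2h_j\big)_+,\qquad a_j=\min\{h_jD_{j-1},a^\circ\}.$$
By Lemma 1, the $j$th step of (2) maps $(1,e^{-D_{j-1}})$ to a pair that is at least $e^{-\hat\theta^2h_j}(1,e^{-D_j})$. Monotonicity, homogeneity and induction give
$$(\hat G_j,\bar G_j)\ge e^{-\hat\theta^2(h_1+\dots+h_j)}(1,e^{-D_j}),$$
which proves (10).

Write $D=D_{j-1}$ and $h=h_j$. Lemma 2 gives
$$D_j-D\le h\,v(hD)+\omega(D)\min\{h,1/D\}.\tag{13}$$
If $hD\le a^\circ$, the right side is at most $a_j(v(a_j)+\omega(D))/D$. If $hD>a^\circ$, it is at most $(a^\circ v(a^\circ)+\omega(D))/D$. For large $D_0$, both cases give
$$D_j-D\le(1+\varepsilon/2)\,a_jv(a_j)/D.$$
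Now (11) follows from $a_j/D\le h$ and $D_j+D=2D(1+O(D_0^{-2}))$. Summing its second inequality gives (12). ∎

**Lemma 4.** *Fix a step function $a:[0,\rho]\to(0,a^\circ]$ with $\rho>0$, and fix $\varepsilon>0$. For all large $T$ there is a schedule of total length $\tau\le(J_1+\varepsilon)T$, with at most $(J_2+\varepsilon)T^2$ periods, that ends with*
$$\bar L\ge\hat\theta^2\tau+(\rho-\varepsilon)T.$$

*Proof.* Fix a small $\eta>0$ and then a large $D_0$. By Lemma 1, there is $h_0>0$ with $\bar\Delta(D_0,h_0)\ge(\hat\theta^2+\gamma/2)h_0$. While the gap is at most $D_0$, a period of length $h_0$ raises it by at least $\gamma h_0/2$. A number of such periods that is independent of $T$ therefore brings the gap above $D_0$.

From then on, while the current gap $d$ is below $\rho T$, use a period of length $h=\alpha/d$, where $\alpha=a(d/T)$. Let $g$ be the resulting increase of the gap. For large $D_0$, Lemmas 1 and 2 give
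$$(1-\eta)h\,v(\alpha)\le g\le\bar\theta^2h\le1,\qquad \hat\Delta(d,h)\ge\hat\Delta(0,h)\ge(\hat\theta^2-\eta)h.$$
The procedure stops, since $\alpha$ takes finitely many positive values. Each of these periods satisfies
$$h\le\frac{g}{(1-\eta)v(\alpha)},\qquad 1\le\frac{d\,g}{(1-\eta)\alpha v(\alpha)}.$$
Sum these inequalities and divide by $T$ and $T^2$, respectively. Up to end terms that are $o(1)$, the right sides are Riemann sums of mesh at most $1/T$ for $J_1/(1-\eta)$ and $J_2/(1-\eta)$. At the end,
$$\bar L=\hat L+d\ge(\hat\theta^2-\eta)\tau-O(1)+\rho T.$$
Taking $\eta$ small proves the lemma. ∎

### B. The Quadratic Threshold

**Theorem 1.** *Let $T\to\infty$, $N/T\to\infty$ and $N/T^2\to\nu\in[0,\infty]$. Then*
$$\lim\frac{\mathcal L(N,T)}T=\begin{cases}\bar\theta^2&\text{if }\bar\theta\le\hat\theta,\\ \hat\theta^2+\Lambda(\nu)&\text{if }\bar\theta>\hat\theta.\end{cases}$$
*In the second case, $\Lambda(\nu)=\kappa\sqrt\nu$ for $0\le\nu\le\nu^\circ:=v(a^\circ)/(2a^\circ)$, and the limit equals the continuous-time rate $\bar\theta^2$ if and only if*
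$$\nu\ \ge\ \nu_*:=\frac{\bar\theta^2-\hat\theta^2}{2a_*}.$$

*Proof.* (i) *Short equal periods.* Let $N_1=\lfloor\min\{\sqrt{NT},T^{3/2}\}\rfloor$. Then $N_1/T\to\infty$, $N_1=o(T^2)$, and $N_1\le N$ for large $T$. Split any length $T_1\le T$ into $N_1$ equal periods. Their length tends to zero. Lemma 1 at $d=0$, together with monotonicity and homogeneity, shows that they map $(1,1)$ to a pair that is at most
$$\exp\big(-\min\{\bar\theta^2,\hat\theta^2\}T_1+o(T)\big)\,(1,1).\tag{14}$$
Take $T_1=T$. Together with $\mathcal L(N,T)\le\bar\theta^2T$, this settles the case $\bar\theta\le\hat\theta$. Together with (12), it settles the case $\bar\theta>\hat\theta$, $\nu=0$, where $\Lambda(0)=0$. From now on, assume $\bar\theta>\hat\theta$ and $\nu>0$.

(ii) *Upper bound.* Apply Lemma 3 to any schedule of length at most $T$. Define a step function on $[0,D_N/T]$ by $a=a^\circ$ on $[0,D_0/T]$ and $a=a_j$ on $(D_{j-1}/T,D_j/T]$. By (11), uniformly over schedules,
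$$J_1\le1+\varepsilon+o(1),\qquad J_2\le(1+\varepsilon)N/T^2+o(1).$$
For large $T$, the rescaled function $s\mapsto a((1+2\varepsilon)s)$ is therefore feasible in the definition of $\Lambda(\nu)$. Thus $D_N/T\le(1+2\varepsilon)\Lambda(\nu)$, and (10) gives the upper bound.

(iii) *Lower bound.* Let $0<\rho<\Lambda(\nu)$. By restricting a feasible step function, we obtain one on $[0,\rho]$ with $J_1<1$ and $J_2<\nu$. Take the schedule of Lemma 4 with $\varepsilon$ small, and let $\tau$ be its length. In the backward recursion, precede it by the periods of (i) with $T_1=T-\tau$. For large $T$, at most $N$ periods are used. By (14), monotonicity and homogeneity, the combined schedule ends with
$$\bar L\ge\hat\theta^2T+(\rho-\varepsilon)T-o(T).$$

(iv) *Values of $\Lambda$.* The inequalities $v\le\gamma$ and $av(a)\le\kappa^2/2$ give $\Lambda(\nu)\le\min\{\gamma,\kappa\sqrt\nu\}$. The constant function $a^\circ$ attains $\rho=\kappa\sqrt\nu$ when $\nu\le\nu^\circ$. The constant function $a_*$ attains $\rho=\gamma$ when $\nu\ge\nu_*$.

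Conversely, suppose that $\Lambda(\nu)=\gamma$, and take feasible step functions with $\rho\to\gamma$. Then
$$\int_0^\rho\Big(\frac1{v(a(s))}-\frac1\gamma\Big)ds\le1-\frac\rho\gamma\to0.$$
For each $\eta>0$ we have $v(a_*+\eta)<\gamma$, so the measure of $\{s:a(s)>a_*+\eta\}$ tends to zero. Outside this set, $av(a)\le(a_*+\eta)\gamma$. Hence
$$\nu\ge\liminf J_2\ge\frac{\gamma}{2(a_*+\eta)}.$$
Letting $\eta\downarrow0$ completes the proof. ∎

For $T\ll N\ll T^2$, the rate is thus $\min\{\bar\theta^2,\hat\theta^2\}$. At the threshold, the schedule above uses periods of length about $a_*/(\gamma t)$ when a long time $t$ remains, so trading is most frequent at the start. Equal spacing needs twice as many dates.

**Proposition 1.** *Let $\bar\theta>\hat\theta$, $T\to\infty$ and $N/T^2\to\nu\in(0,\infty)$. With equal periods $h=T/N$, we have $\bar L_N/T\to\bar\theta^2$ if and only if $\nu\ge2\nu_*$.*

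*Proof.* Suppose that $\nu\ge2\nu_*=\gamma/a_*$, and fix $\varepsilon>0$. By Lemma 1, a nonnegative gap grows by at most $(\gamma+o(1))h$ in one period, and a negative gap by at most $\bar\theta^2h$. For large $T$, all gaps are therefore at most $(\gamma+\varepsilon)T$. Each period then adds to $\bar L$ at least
$$\bar\Delta((\gamma+\varepsilon)T,h)=h\big(w((\gamma+\varepsilon)/\nu)+o(1)\big).$$
Let $\varepsilon\downarrow0$ and use $w(\gamma/\nu)=\bar\theta^2$.

If $\nu<\gamma/a_*$, choose $\alpha\in(a_*,\gamma/\nu)$ and $\gamma_1\in(v(\alpha),\gamma)$. The sequence $D_j$ in Lemma 3 grows by at most $\gamma h$ per period. By (13), for large $D_0$ it grows by at most $\gamma_1h$ per period once it exceeds $\alpha/h\sim\alpha\nu T$. Hence
$$\limsup D_N/T\le\alpha\nu+\gamma_1(1-\alpha\nu/\gamma)<\gamma,$$
and (10) gives $\limsup\bar L_N/T<\bar\theta^2$. ∎

## V. Optimal Performance for a Free Horizon

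### A. The Root-Exponential Law

When $\mu\ge0$, the horizon disappears from (12).

**Theorem 2.** *If $\mu\ge0$ and $\mu\ne0$, then*
$$\mathcal L(N)\sim\kappa\sqrt N,\qquad \kappa^2=2\max_{a\ge0}a\,w(a).$$

*Proof.* Here $\hat\theta=0<\bar\theta$ and $v=w$. The upper bound follows from (12). The lower bound is Theorem 1 with $T=\sqrt{N/\nu^\circ}$. ∎

### B. Explicit Asymptotics for One Stock

Let $n=1$, $\sigma=\sigma_1$ and $m=\mu/\sigma^2>0$. Since $\mathcal L(N)$ does not depend on the unit of time, we normalize $\sigma=1$ in this subsection. Then $f(K)=K(2m-K)$. Put
$$b(K)=\log(1+1/K),\qquad f_2(K)=m^2K-\big(m^2+2m+\tfrac12\big)K^2.$$
On $(0,2m)$,
$$K\frac{d}{dK}\log(b^2f)=\frac{2m-2K}{2m-K}-\frac2{(1+K)b(K)}.$$
The function $(1+K)b(K)$ has derivative $b(K)-1/K<0$, so the right side decreases strictly from $1$ to $-\infty$. Hence $b^2f$ has a unique maximizer $K_0$. It is the root in $(0,m)$ of
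$$(1+K)(m-K)\log(1+1/K)=2m-K.$$

**Theorem 3.** *For one stock with $m>0$, as $N\to\infty$,*
$$1+\sup_T\mathrm{SR}(N,T)^2\ \sim\ C_m\,N^{1/4}e^{\kappa\sqrt N}.$$
*With $b$, $f$ and $f_2$ evaluated at $K_0$, the constants are $\kappa=b\sqrt f$ and*
$$C_m=\frac{2\sqrt{\pi\kappa}\,f}{(1+K_0)^2}\exp\Big(\frac{b^2f_2}{2f}+\frac{\kappa^2}4-\big(m-\tfrac12\big)b-\frac32\Big).$$

*Proof.* Since $\hat L_j\equiv0$, the gap equals $\bar L_j$. The map $L\mapsto L+\bar\Delta(L,h)$ is continuous and nondecreasing. Therefore
$$\mathcal L(N+1)=\mathcal L(N)+\Delta^*(\mathcal L(N)),\qquad \Delta^*(L)=\sup_h\bar\Delta(L,h).\tag{15}$$
We expand $\Delta^*(L)$ up to $o(L^{-2})$.

(i) *Localization.* Put $I(K)=b(K)^2/2$. For $K>0$, we have $K\in\mathcal K_a$ exactly when $a\le I(K)$. Thus $af(K)$ has the unique maximizer $(a^\circ,K_0)$ over pairs with $K\in\mathcal K_a$, where $a^\circ=I(K_0)$. The maximum is
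$$c:=I(K_0)f(K_0)=\kappa^2/2.$$

Choose $h$ that attains $\delta^*(L):=\sup_h\delta(L,h)$ to within $L^{-3}$, and let $K$ be a corresponding maximizer in (6). Lemma 2 gives $L\delta^*(L)\to c$ and $hL\,w(hL)\to c$, so $hL\to a^\circ$. By part (ii) of its proof, every limit point of $K$ lies in $\mathcal K_{a^\circ}$ and attains $w(a^\circ)$. Hence $K\to K_0$.

(ii) *Expansions.* As $h\to0$, uniformly for $K$ near $K_0$,
$$q_h(K)=2K(e^{mh}-1)-K^2\big(e^{(2m+1)h}-2e^{mh}+1\big)=hf(K)+h^2f_2(K)+O(h^3).$$
Next, $PK-1=(1+K)(e^{X-b}-1)$, where $b=b(K)$ and $X$ is normal with mean $(m-\frac12)h$ and variance $h$. Substituting $X=b+hy$ gives
$$\varphi_h(K)=\frac{(1+K)^2e^{(m-1/2)b}}{\sqrt{2\pi}}\,h^{5/2}e^{-I(K)/h}\int_0^\infty\Big(\frac{e^{hy}-1}h\Big)^2e^{-by-h(y-m+1/2)^2/2}\,dy.$$
By dominated convergence, the integral tends to $2/b(K_0)^3$ as $(h,K)\to(0,K_0)$.

Let $\ell=L-\frac12\log L$, and define $z$ by $I(K)/h=\ell+z$. Whenever $(hL,K)\to(a^\circ,K_0)$, we have $z=o(L)$ and
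$$(e^L-1)\varphi_h(K)=\frac{(B+o(1))e^{-z}}{L^2},\qquad B=\frac{(1+K_0)^2\,b(K_0)^2\,e^{(m-1/2)b(K_0)}}{4\sqrt\pi}.$$
Moreover,
$$hf(K)=\frac{I(K)f(K)}{\ell+z}\le\frac c{\ell+z}=\frac c\ell-\frac{(c+o(1))z}{L^2},$$
with equality when $K=K_0$. The objective in (6) is therefore at most
$$\frac c\ell+\frac{(a^\circ)^2f_2(K_0)+o(1)-(c+o(1))z-(B+o(1))e^{-z}}{L^2},$$
again with equality when $K=K_0$.

The maximum of $-cz-Be^{-z}$ over $z$ is $-c-c\log(B/c)$, which is continuous in $(c,B)$. This bounds $\delta^*(L)$ from above. The choice $K=K_0$, $z=\log(B/c)$ attains the bound up to $o(L^{-2})$. Using $\Delta^*=\delta^*+(\delta^*)^2/2+O(L^{-3})$, we obtain
$$\Delta^*(L)=\frac c\ell+\frac{c\beta+o(1)}{L^2},\qquad \beta=\frac{(a^\circ)^2f_2(K_0)}c-1-\log\frac Bc+\frac c2.\tag{16}$$

(iii) *Summation.* Let
$$F(L)=\tfrac12L^2-\tfrac12L\log L+(\tfrac12-\beta)L.$$
Its derivative is $\ell-\beta$, and its second derivative is bounded for large $L$. By (16),
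$$F(L+\Delta^*(L))-F(L)=c+o(1/L).$$
Summing along (15) and using Theorem 2 gives $F(\mathcal L(N))=\kappa^2N/2+o(\sqrt N)$. With $\mathcal L=\mathcal L(N)$, this reads
$$\mathcal L-\kappa\sqrt N=\frac{2\mathcal L}{\mathcal L+\kappa\sqrt N}\Big(\tfrac12\log\mathcal L+\beta-\tfrac12\Big)+o(1).$$
The left side is thus $O(\log N)$, so the fraction is $1+O(N^{-1/2}\log N)$. Consequently,
$$\mathcal L(N)=\kappa\sqrt N+\tfrac12\log(\kappa\sqrt N)+\beta-\tfrac12+o(1).$$
Substituting the values of $a^\circ$, $B$ and $c$ shows that $\sqrt\kappa\,e^{\beta-1/2}=C_m$. ∎

### C. Serially Dependent Returns

The model of [1] allows dependent returns, so it is natural to ask whether predictability can restore exponential decay. We replace Assumption 1 by the following one, and keep the definitions of Section II-A.

**Assumption 2.** The prices satisfy $dS^i_t/S^i_t=\mu^i_t\,dt+(\sigma_t\,dB_t)_i$, where $B$ is a standard Brownian motion for the investor's filtration. The coefficients are progressively measurable. For some positive constants, $0\le\mu_t^i\le\mu_{\max}$, and all eigenvalues of $\sigma_t\sigma_t'$ lie in $[\sigma_{\min}^2,\sigma_{\max}^2]$.

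**Theorem 4.** *Under Assumption 2, $\mathcal L(N)\le C\sqrt N$ for all $N\ge1$, where $C$ depends only on $n$, $\mu_{\max}$ and $\sigma_{\min}$.*

*Proof.* Consider one period, relabeled as $[0,h]$. In (i) and (ii), all expectations are conditional on the information at its start. We show that there are constants $C_2$ and $L_0$ such that, for all $h>0$, $K\ge0$ and $L\ge L_0$,
$$\mathrm E\big[e^{-L}(1-PK)_+^2+(PK-1)_+^2\big]\ge e^{-L-C_2/L}.\tag{17}$$
We may assume that $k:=\sum_iK_i>0$ and that $\mathrm E[(PK-1)_+^2]\le e^{-L}$.

(i) *Comparison with a lognormal variable.* This step is a mean comparison in the manner of Hajek [15]. Let $U_s=\sum_iK_iS^i_s/S^i_0$, so that $PK=U_h-k$. The portfolio weights of $U$ form a probability vector. Hence its drift rate lies in $[0,\mu_{\max}]$, and its volatility lies in $[\sigma_0,\sigma_{\max}]$, where $\sigma_0=\sigma_{\min}/\sqrt n$.

Let $\chi(x)=(x-k-1)_+^2$, and let $M_r=\exp(\sigma_0\sqrt r\,\xi-\sigma_0^2r/2)$ with $\xi$ standard normal. For $s\ge0$ and $0<r\le h-s$, we claim that
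$$\mathrm E\big[\chi(\mathrm E[U_s]M_r)\big]\le\mathrm E[\chi(U_h)]\le e^{-L}.\tag{18}$$
Indeed, discarding the nonnegative drift on $[s,h]$ can only decrease $\chi(U_h)$. By a time change, the remaining factor is a unit-volatility driftless geometric Brownian motion, evaluated at a bounded stopping time that is at least $\sigma_0^2r$. Optional sampling and Jensen's inequality let us replace this factor by an independent copy of $M_r$. A second use of Jensen's inequality replaces $U_s$ by its mean.

For large $L$, the event $\{\xi\ge\sqrt L\}$ has probability greater than $e^{-L}$. If $r\le1$, then $M_r\ge e^{\sigma_0\sqrt{rL}/2}$ on this event. Thus (18) forces
$$\mathrm E[U_s]\,e^{\sigma_0\sqrt{rL}/2}\le k+2\qquad\text{for }0<r\le\min\{1,h-s\}.\tag{19}$$

(ii) *The mean gain is $O(1/L)$.* Take $s=0$ and $r=\min\{h,1\}$ in (19). Since $e^x-1\ge x^2/2$ for $x\ge0$, we get $k\le16/(\sigma_0^2rL)$.

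- If $h\le1$, then $\mathrm E[PK]\le k(e^{\mu_{\max}h}-1)=O(1/L)$.
- If $h>1$, then $k\le1$ for large $L$. Taking $s=h-1$ and $r=1$ in (19) gives
$$\mathrm E[PK]\le e^{\mu_{\max}}\mathrm E[U_{h-1}]\le3e^{\mu_{\max}-\sigma_0\sqrt L/2}=O(1/L).$$

In both cases, Jensen's inequality gives $\mathrm E[(1-PK)_+^2]\ge(1-O(1/L))^2$. This proves (17).

(iii) *Iteration.* Let $V_L(y)=y_+^2+e^{-L}y_-^2$. For every $u\ge0$ and $L\ge L_0$, conditionally on the start of a period,
$$\mathrm E[V_L(y+Pu)]\ge V_{L+C_2/L}(y).$$
For $y<0$, this is (17) with $K=u/|y|$. For $y\ge0$, it follows from $\mathrm E[Pu]\ge0$ and Jensen's inequality.

Set $L_{j+1}=L_j+C_2/L_j$. Iterating backward from $y^2\ge V_{L_0}(y)$ gives
$$\mathrm E[(x_N-x_0-1)^2]\ge V_{L_N}(-1)=e^{-L_N}.$$
Since $L_N^2\le L_0^2+(2C_2+C_2^2/L_0^2)N$, the theorem follows from (1). ∎

By Theorem 2, the order $\sqrt N$ in Theorem 4 cannot be improved.

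## VI. Examples

**Example 1.** Consider one stock with $\mu>0$. Then $K^*=\mu/\sigma^2$ and $a_*=\log^2(1+\sigma^2/\mu)/(2\sigma^2)$. By Theorem 1, the number of dates needed for the continuous-time rate is asymptotically
$$\nu_*T^2=\left(\frac{\mu T}{\log(1+\sigma^2/\mu)}\right)^2.$$
If short sales are allowed, the continuous-time rate is the same, but any $N$ with $N/T\to\infty$ attains it [2], [3].

For $\mu=0.06$ and $\sigma=0.2$, we obtain $\nu_*\approx0.0138$ and $m=1.5$. The constants of Theorem 3 are $K_0\approx0.199$, $\kappa\approx1.341$ and $C_m\approx0.175$. These are limiting statements. At $T=40$ years, $\nu_*T^2$ is only about $22$, so they do not suggest that monthly rebalancing is inadequate at ordinary horizons.

**Example 2.** Add to this market an independent stock with volatility $0.2$ and premium $\mu_2\le0$. The continuous-time investor never holds it, and $\bar\theta^2=0.09$ for every such $\mu_2$. For $T\ll N\ll T^2$, Theorem 1 gives the following rates.

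| $\mu_2$ | $\hat\theta^2$ | $\lim\mathcal L(N,T)/T$ |
|---|---|---|
| $0$ | $0$ | $0$ |
| $-0.02$ | $0.01$ | $0.01$ |
| $-0.04$ | $0.04$ | $0.04$ |
| $-0.06$ | $0.09$ | $0.09$ |

Making the second stock worse reduces the least variance by a factor that is exponential in $T$, although the stock cannot be sold short. The investor uses it to lose the surplus after an overshoot.

## VII. Conclusion

We have determined the asymptotic size of the solution of the extended Riccati equations for no-shorting MV control in Black–Scholes markets with optimally chosen deterministic dates. The gap between the two unknowns limits how long a position can be held. When $\bar\theta>\hat\theta$, this produces a sharp threshold of $\nu_*T^2$ dates for the continuous-time growth rate. When the premia are nonnegative and not all zero, it makes the least variance root-exponential in the number of dates, even if the horizon is chosen freely. The root-exponential lower bound also holds for the dependent returns of Assumption 2. Dates triggered by price movements are not covered by our results, and the exact constants under stochastic coefficients remain open.
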